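# AN EQUIVALENCE THEOREM FOR INEXACT FORWARD-BACKWARD SPLITTING WITH LONG STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward algorithm minimizes the sum of two convex functions on a Hilbert space, one of which has a $1/\beta$-Lipschitz gradient. Its standard convergence theorem confines the step sizes to a compact subset of $]0,2\beta[$. We replace the upper bound by a necessary and sufficient condition. Fix $\alpha>0$, step sizes bounded away from $0$, and relaxation parameters in a compact subset of $]0,2[$. Allow summable errors, including $\varepsilon$-subgradient errors in the backward step. We prove that the iterates converge weakly to a solution in every solvable problem with $\beta>\alpha$ if and only if they are bounded in every such problem. This condition forces the steps to be bounded, but their mean can be an arbitrarily large multiple of $\beta$. For the unrelaxed, error-free algorithm, we obtain weak convergence with explicit unbounded steps, of order $n^{\log_2(1+\sqrt2)}$ along a subsequence. We deduce from a lower bound of Jeong and Hong that no faster growth is possible. An application to iterative soft-thresholding is given.

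**Key words.** forward-backward algorithm, proximity operator, long steps, stability, Fejér monotonicity, weak convergence, iterative soft-thresholding

**AMS subject classifications.** 65K10, 90C25, 47J25, 94A12

## 1. Introduction

In many inverse problems, a signal is estimated by balancing a smooth measure of misfit against a nonsmooth convex penalty. Combettes and Wajs [6] showed that a large number of these models can be treated together in the following form.

**PROBLEM 1.1.** Let $\mathcal H$ be a real Hilbert space, let $f_1\colon\mathcal H\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex, and let $f_2\colon\mathcal H\to\mathbb R$ be convex with a $1/\beta$-Lipschitz gradient, where $\beta>0$. The task is to minimize $f_1+f_2$, assuming that its set $G$ of minimizers is nonempty.

We call $(\mathcal H,f_1,f_2)$ an *instance with constant $\beta$*. Throughout, the step sizes $(\gamma_n)_{n\in\mathbb N}$ and the relaxation parameters $(\lambda_n)_{n\in\mathbb N}$ are fixed in advance and satisfy

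$$\inf_n\gamma_n>0\quad\text{and}\quad 0<\inf_n\lambda_n\le\sup_n\lambda_n<2.\tag{1.1}$$

An *orbit* is a sequence $(x_n)_{n\in\mathbb N}$ such that, for some $y_n,a_n,b_n$ in $\mathcal H$ and $\varepsilon_n\ge0$,

$$\begin{cases}(x_n-y_n)/\gamma_n-\nabla f_2(x_n)-b_n\in\partial_{\varepsilon_n}f_1(y_n)\\ x_{n+1}=x_n+\lambda_n(y_n+a_n-x_n)\end{cases}\quad\text{and}\quad\sum_n\big(\|a_n\|+\|b_n\|+\varepsilon_n\big)<+\infty.\tag{1.2}$$

If $\varepsilon_n\equiv0$, then $y_n=\operatorname{prox}_{\gamma_nf_1}(x_n-\gamma_n(\nabla f_2(x_n)+b_n))$, and (1.2) is the algorithm of [6]. The tolerance $\varepsilon_n$ is a standard way to model an inexact backward step [1, 18].

The main result of [6], namely [6, Theorem 3.4], treats the case $\varepsilon_n\equiv0$, $\lambda_n\le1$, and $\sup_n\gamma_n<2\beta$. It gives weak convergence, two summability properties, and criteria for strong convergence. The parameter range was later enlarged to $\lambda+\gamma/(2\beta)<2$ [3, 7, 9]. These conditions restrict each step separately, and they never allow a step of $4\beta$. Line searches [16] avoid such a bound by adapting the steps to the instance.

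Much longer predetermined steps are known to improve worst-case bounds on objective values, both for the gradient method [2, 10, 11, 20, 21] and for Problem 1.1 [5]. Without strong convexity, such bounds do not give convergence of the iterates. We therefore ask for which parameter sequences the conclusions of [6, Theorem 3.4] remain true. Our results are the following.

- Fix $\alpha>0$. These conclusions hold for all orbits (1.2) of all instances with $\beta>\alpha$ if and only if all these orbits are bounded (Theorem 3.3). Nothing is assumed on the parameters beyond (1.1). The statement resembles the Lax–Richtmyer equivalence theorem for linear difference schemes [15], although the proof is unrelated.
- The condition can be verified by testing finite blocks of exact steps (Corollary 4.3). It is satisfied by periodic sequences whose mean step is an arbitrarily large multiple of $\alpha$ (Corollary 4.7).
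- Without errors or relaxation, weak convergence is compatible with unbounded steps (Theorem 4.4 and Corollary 4.7). The largest possible order of growth is $n^{\log_2(1+\sqrt2)}$ (Proposition 4.10).

To our knowledge, neither the equivalence nor weak convergence for Problem 1.1 with unbounded predetermined steps has been established before.

Section 2 collects the tools, and Section 3 contains the equivalence theorem. Long steps are studied in Section 4, and Section 5 treats sparse regularization.

**1.1. Notation.** Scalar products are written $\langle\cdot\mid\cdot\rangle$, weak convergence is written $\rightharpoonup$, and $d_G$ is the distance to $G$. The class of proper lower semicontinuous convex functions on a Hilbert space $\mathcal X$ is $\Gamma_0(\mathcal X)$. For $\varphi\in\Gamma_0(\mathcal X)$, the point $\operatorname{prox}_\varphi x$ is the minimizer of $\varphi+\|\cdot-x\|^2/2$, and

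$$\partial_\varepsilon\varphi(y)=\{u\in\mathcal X\mid(\forall z\in\mathcal X)\ \langle z-y\mid u\rangle+\varphi(y)\le\varphi(z)+\varepsilon\},\qquad\partial\varphi=\partial_0\varphi.$$

Given an instance, we set $T_\gamma=\operatorname{prox}_{\gamma f_1}\circ(\operatorname{Id}-\gamma\nabla f_2)$.

## 2. Convex-analytic tools

**2.1. Interpolation.** In an instance with constant $\beta$, we have [4, Theorem 18.15]

$$(\forall(x,y)\in\mathcal H^2)\quad f_2(x)-f_2(y)-\langle x-y\mid\nabla f_2(y)\rangle\ge\frac\beta2\|\nabla f_2(x)-\nabla f_2(y)\|^2.\tag{2.1}$$

We shall construct functions from data that satisfy inequalities of this type. Given $\alpha\ge0$ and a nonempty family $(z_i,u_i,\varphi_i)_{i\in I}$ in $\mathcal X\times\mathcal X\times\mathbb R$, its *$\alpha$-gaps* are the numbers

$$Q_{ij}^\alpha=\varphi_i-\varphi_j-\langle z_i-z_j\mid u_j\rangle-\frac\alpha2\|u_i-u_j\|^2.\tag{2.2}$$

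The next lemma is a variant of the interpolation theorem of [17].

**LEMMA 2.1.**

(i) *Suppose that $Q^0_{ij}\ge-\delta_i-\delta_j$ for all $i,j$, where $\delta_i\ge0$. Then there exists $\varphi\in\Gamma_0(\mathcal X)$ such that $u_i\in\partial_{2\delta_i}\varphi(z_i)$ for all $i$.*

(ii) *Suppose that $\alpha>0$ and $Q^\alpha_{ij}\ge0$ for all $i,j$. Then there exists a convex function $\varphi$ with a $1/\alpha$-Lipschitz gradient such that $\nabla\varphi(z_i)=u_i$ for all $i$.*

*Proof.* (i): Set $\varphi=\sup_j(\varphi_j-\delta_j+\langle\cdot-z_j\mid u_j\rangle)$. Then $\varphi(z_i)\le\varphi_i+\delta_i$. Hence $\varphi\in\Gamma_0(\mathcal X)$ and $\varphi\ge\varphi(z_i)-2\delta_i+\langle\cdot-z_i\mid u_i\rangle$.

(ii): The $0$-gaps of $(z_i-\alpha u_i,u_i,\varphi_i-\alpha\|u_i\|^2/2)_{i\in I}$ are the numbers $Q^\alpha_{ij}$. By (i), there exists $\psi\in\Gamma_0(\mathcal X)$ with $u_i\in\partial\psi(z_i-\alpha u_i)$ for all $i$. The Moreau envelope of $\psi$ of index $\alpha$ has the $1/\alpha$-Lipschitz gradient $(\operatorname{Id}-\operatorname{prox}_{\alpha\psi})/\alpha$ [6, Lemmas 2.4 and 2.5]. This gradient equals $u_i$ at $z_i$. $\square$

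**2.2. Normalized instances.** An instance is *normalized* if $f_1\ge0$, $f_2\ge0$, and $f_1(0)=f_2(0)=0$. In this case, $G$ is the set of common zeros of $f_1$ and $f_2$, and $\nabla f_2$ vanishes on $G$. Any instance can be normalized at a point $z\in G$ by passing to

$$f_1(\cdot+z)-f_1(z)+\langle\cdot\mid\nabla f_2(z)\rangle\quad\text{and}\quad f_2(\cdot+z)-f_2(z)-\langle\cdot\mid\nabla f_2(z)\rangle.$$

This translates $G$ and all orbits by $-z$, and it changes neither $\beta$ nor the errors.

For an orbit of a normalized instance and $z\in G$, we write

$$d_n=x_n-y_n,\qquad g_n=\nabla f_2(x_n),\qquad s_n=d_n/\gamma_n-g_n-b_n\in\partial_{\varepsilon_n}f_1(y_n),$$

$$q_n(z)=\langle y_n-z\mid s_n\rangle+\varepsilon_n+\langle x_n-z\mid g_n\rangle.$$

By (1.1) and (1.2), if $(x_n)$ is bounded, then so are $(y_n)$, $(g_n)$, and $(s_n)$.

**LEMMA 2.2.** *With this notation, the following hold.*

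(i) $\|y_n-T_{\gamma_n}x_n\|\le\sqrt{\gamma_n\varepsilon_n}+\gamma_n\|b_n\|$ *and* $\|T_{\gamma_n}x_n\|\le(1+\gamma_n/\beta)\|x_n\|$.

(ii) $q_n(z)\ge f_1(y_n)+f_2(x_n)+\beta\|g_n\|^2/2\ge\beta\|g_n\|^2$.

(iii) *We have*

$$\begin{aligned}\|x_{n+1}-\lambda_na_n-z\|^2={}&\|x_n-z\|^2-\lambda_n(2-\lambda_n)\|d_n\|^2-2\lambda_n\gamma_nq_n(z)\\&+2\lambda_n\gamma_n\big(\langle d_n\mid g_n\rangle+\varepsilon_n-\langle y_n-z\mid b_n\rangle\big).\end{aligned}$$

*Proof.* (i): Set $p_n=\operatorname{prox}_{\gamma_nf_1}(y_n+\gamma_ns_n)$. Then $s_n+(y_n-p_n)/\gamma_n\in\partial f_1(p_n)$. Adding the subgradient inequalities at $y_n$ and $p_n$ gives $\|y_n-p_n\|^2\le\gamma_n\varepsilon_n$. Both claims follow because $\operatorname{prox}_{\gamma_nf_1}$ is nonexpansive and fixes $0$.

(ii): We have $\langle y_n-z\mid s_n\rangle+\varepsilon_n\ge f_1(y_n)$. Now apply (2.1) to $(z,x_n)$ and to $(x_n,z)$.

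(iii): Expand $\|x_n-\lambda_nd_n-z\|^2$ and use $\langle x_n-z\mid d_n\rangle=\|d_n\|^2+\gamma_n\langle y_n-z\mid s_n+g_n+b_n\rangle$. $\square$

Strong convergence will involve the following property, taken from [6, Condition 3.2]. It is unaffected by normalization.

**CONDITION 2.3.** A function $\varphi\in\Gamma_0(\mathcal H)$ satisfies this condition on $G$ if, whenever $p_n\rightharpoonup x\in G$, $v_n\in\partial\varphi(p_n)$, and $(v_n)$ converges strongly, the point $x$ is a strong cluster point of $(p_n)$.

## 3. Boundedness and convergence of the orbits

We first show that unbounded steps are incompatible with arbitrary summable errors.

**LEMMA 3.1.** *If $\sup_n\gamma_n=+\infty$, then for every $\beta>0$ some instance with constant $\beta$ has an unbounded orbit.*

*Proof.* Take $\mathcal H=\mathbb R$, $f_1=0$, $f_2=|\cdot|^2/(2\beta)$, and $b_n=\varepsilon_n=0$. Then $x_{n+1}=(1-\lambda_n\gamma_n/\beta)x_n+\lambda_na_n$. Choose indices $n_k\ge1$ with $n_{k+1}\ge n_k+2$ and $|1-\lambda_{n_k}\gamma_{n_k}/\beta|\ge4^k$. Set $a_{n_k-1}=\pm2^{-k}/\lambda_{n_k-1}$, with the sign chosen so that $|x_{n_k}|\ge2^{-k}$, and set $a_n=0$ at all other indices. Then $|x_{n_k+1}|\ge2^k$. $\square$

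The key step converts a failure of summability into unboundedness. We run a slowly increasing population of copies of one orbit. Adding copies costs only a summable error. It also leaves room in (2.1), which we use to drive an extra coordinate to infinity.

**PROPOSITION 3.2.** *Suppose that $\sup_n\gamma_n<+\infty$ and that a normalized instance with constant $\beta$ has a bounded orbit with $\sum_n\|g_n\|^2=+\infty$. Then, for every $\beta'\in\,]0,\beta[$, some instance with constant $\beta'$ has an unbounded orbit.*

*Proof.* Set $M=\sup_n\|g_n\|$ and define $\eta>0$ by $\eta^2(2+8\beta'M^2)=\beta-\beta'$. For $n\in\mathbb N$, set

$$S_n=1+\sum_{k<n}\lambda_k\gamma_k\|g_k\|^2,\qquad\theta_n=2-\frac1{S_n},\qquad c_n=\frac{\eta\|g_n\|^2}{S_n},\qquad\xi_n=\sum_{k<n}\lambda_k\gamma_kc_k.$$

The sequence $(\theta_n)$ is nondecreasing and lies in $[1,2[$, while

$$\xi_n=\eta\sum_{k<n}\frac{S_{k+1}-S_k}{S_k}\ge\eta\ln S_n\to+\infty.\tag{3.1}$$

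We add an index $-1$, at which $S$ and $\theta$ equal $1$ and $x,y,g,s,c,\xi,\varepsilon$ vanish. Let $\mathcal K=L^2([0,2];\mathcal H)\times\mathbb R$. For $w\in\mathcal H$, let $[w]_n$ be the function equal to $w$ on $[0,\theta_n]$ and to $0$ elsewhere. Set

$$X_n=([x_n]_n,\xi_n)\quad\text{and}\quad U_n=([g_n]_n,-c_n)\qquad(n\ge-1).$$

By (3.1), it suffices to construct an instance $(\mathcal K,F_1,F_2)$ with constant $\beta'$ of which $(X_n)_{n\in\mathbb N}$ is an orbit.

*The smooth function.* Set $\Delta_{ij}=\|[g_i]_i-[g_j]_j\|^2$. Apply (2.1) to the values at $t$ of $[x_i]_i$ and $[x_j]_j$, and integrate over $t\in[0,2]$. Since $f_2(0)=0$ and $\nabla f_2(0)=0$, the $\beta'$-gaps of $(X_n,U_n,\theta_nf_2(x_n))_{n\ge-1}$ satisfy

$$Q^{\beta'}_{ij}\ge\frac{\beta-\beta'}2\Delta_{ij}-c_j(\xi_j-\xi_i)-\frac{\beta'}2(c_i-c_j)^2.\tag{3.2}$$

Let $i<j$. Then

$$\Delta_{ij}=\theta_i\|g_i-g_j\|^2+(\theta_j-\theta_i)\|g_j\|^2.$$

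Since $S_j\ge S_{k+1}$ for $k<j$,

$$c_j(\xi_j-\xi_i)\le\eta^2\|g_j\|^2\sum_{k=i}^{j-1}\frac{S_{k+1}-S_k}{S_kS_{k+1}}=\eta^2(\theta_j-\theta_i)\|g_j\|^2\le\eta^2\Delta_{ij}.\tag{3.3}$$

Moreover, $c_i-c_j=\eta(\|g_i\|^2-\|g_j\|^2)/S_i+\eta(\theta_j-\theta_i)\|g_j\|^2$. Since $S_i\ge1$, $\theta_i\ge1$, and $\theta_j-\theta_i\le1$, we obtain

$$(c_i-c_j)^2\le8\eta^2M^2\|g_i-g_j\|^2+2\eta^2M^2(\theta_j-\theta_i)\|g_j\|^2\le8\eta^2M^2\Delta_{ij}.\tag{3.4}$$

The final bounds in (3.3) and (3.4) also hold for $i\ge j$. The first holds because then $c_j(\xi_j-\xi_i)\le0$, and the second holds by symmetry. Hence (3.2) and the choice of $\eta$ give $Q^{\beta'}_{ij}\ge0$ for all $i,j$. Lemma 2.1(ii) provides a convex function $F_2$ with a $1/\beta'$-Lipschitz gradient such that $\nabla F_2(X_n)=U_n$ for $n\ge-1$. In particular, $\nabla F_2(0)=0$.

*The nonsmooth function.* Set $J_n=\,]\theta_n,\theta_{n+1}]$, so that $J_{-1}=\varnothing$. For $n\in\mathbb N$, let $e_n$ be the function equal to $x_{n+1}/\lambda_n$ on $J_n$ and to $0$ elsewhere, and set

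$$Y_n=([y_n]_n+e_n,\ \xi_n+\gamma_nc_n),\qquad V_n=([s_n]_n-e_n/\gamma_n,\ 0),$$

$$A_n=([a_n]_n,0),\qquad B_n=([b_n]_n,0).$$

The norms of $A_n$ and $B_n$ are summable, and (1.2) gives

$$(X_n-Y_n)/\gamma_n-U_n-B_n=V_n\quad\text{and}\quad X_{n+1}=X_n+\lambda_n(Y_n+A_n-X_n).\tag{3.5}$$

Set $Y_{-1}=V_{-1}=0$. Write $Y_n(t)$ and $V_n(t)$ for the values at $t$ of the first components. Since the second component of $V_j$ is zero, the $0$-gap $Q^0_{ij}$ of $(Y_n,V_n,\theta_nf_1(y_n))_{n\ge-1}$ is the integral over $[0,2]$ of

$$f_1([y_i]_i(t))-f_1([y_j]_j(t))-\langle Y_i(t)-Y_j(t)\mid V_j(t)\rangle.\tag{3.6}$$

If $t\notin J_i\cup J_j$, then $Y_i(t)=[y_i]_i(t)$, $Y_j(t)=[y_j]_j(t)$, and $(Y_j(t),V_j(t))$ is either $(y_j,s_j)$ or $(0,0)$. Thus (3.6) is at least $-\varepsilon_j$ there. For every $t$, (3.6) is at least $-C$, with $C>0$ independent of $i,j,t$. Indeed, the vectors involved are uniformly bounded, and $0\le f_1(y_n)\le\langle y_n\mid s_n\rangle+\varepsilon_n$. Therefore

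$$Q^0_{ij}\ge-\delta_i-\delta_j,\quad\text{where}\quad\delta_n=2\varepsilon_n+C(\theta_{n+1}-\theta_n).$$

Note that $\delta_{-1}=0$ and $\sum_n\delta_n<+\infty$. Lemma 2.1(i) provides $F_1\in\Gamma_0(\mathcal K)$ with $0\in\partial F_1(0)$ and $V_n\in\partial_{2\delta_n}F_1(Y_n)$. Thus $0$ minimizes $F_1+F_2$, and (3.5) shows that $(X_n)_{n\in\mathbb N}$ is an orbit. $\square$

We can now prove the equivalence theorem. In its statement, the instances range over all real Hilbert spaces.

**THEOREM 3.3.** *Let $\alpha>0$ and let $(\gamma_n)_{n\in\mathbb N}$ and $(\lambda_n)_{n\in\mathbb N}$ satisfy (1.1). Then the following are equivalent.*

(A) *Every orbit of every instance with constant $\beta>\alpha$ is bounded.*

(B) *Every such orbit converges weakly to a point in $G$.*

(C) *Every such orbit has all of the following properties.*

- (i) $x_n\rightharpoonup x$ *for some* $x\in G$, $\ x_n-y_n\to0$, *and* $f_1(y_n)\to f_1(x)$.
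- (ii) $\sum_n\|\nabla f_2(x_n)-\nabla f_2(x)\|^2<+\infty$.
- (iii) $\sum_n\|T_{\gamma_n}x_n-x_n\|^2<+\infty$.
- (iv) $x_n\to x$ *if and only if* $\varliminf d_G(x_n)=0$. *This occurs if* $\operatorname{int}G\ne\varnothing$, *or if* $f_1$ *or* $f_2$ *satisfies Condition 2.3 on* $G$.

*These conditions imply that $\sup_n\gamma_n<+\infty$.*

*Proof.* Clearly (C)$\Rightarrow$(B)$\Rightarrow$(A). Assume (A). By Lemma 3.1, $\sup_n\gamma_n<+\infty$. Consider an orbit of an instance with constant $\beta>\alpha$, which we may take to be normalized. The orbit is bounded, and Proposition 3.2 with $\beta'\in\,]\alpha,\beta[$ shows that

$$\sum_n\|g_n\|^2<+\infty.\tag{3.7}$$

Let $K$ be a bounded subset of $G$. In Lemma 2.2(iii), use

$$2\gamma_n\langle d_n\mid g_n\rangle\le\frac{2-\lambda_n}2\|d_n\|^2+\frac{2\gamma_n^2}{2-\lambda_n}\|g_n\|^2.$$

By (1.1), (3.7), and the boundedness of $(x_n)$, $(y_n)$, and $(\gamma_n)$, there exist $c>0$ and a summable sequence $(\eta_n)$ in $[0,+\infty[$ such that

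$$(\forall z\in K)(\forall n\in\mathbb N)\quad\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c\big(q_n(z)+\|d_n\|^2\big)+\eta_n.\tag{3.8}$$

Hence, for every $z\in G$, the sequence $(\|x_n-z\|)$ converges and $\sum_n(q_n(z)+\|d_n\|^2)<+\infty$.

(i): We have $d_n\to0$. By Lemma 2.2(ii), $f_1(y_n)\to0$ and $f_2(x_n)\to0$. By weak lower semicontinuity, every weak sequential cluster point of $(x_n)$ lies in $G$. Opial's lemma [4, Lemma 2.47] now gives weak convergence.

(ii): This is (3.7).

(iii): Combine Lemma 2.2(i) with $\sum_n\|d_n\|^2<+\infty$.

(iv): Let $z_k$ be the projection of $x_k$ onto $G$, and take $K=\{z_k\}_{k\in\mathbb N}$ in (3.8). Then $\|x_n-z_k\|^2\le d_G^2(x_k)+\sum_{i\ge k}\eta_i$ for $n\ge k$. Thus $(x_n)$ is a Cauchy sequence if $\varliminf d_G(x_k)=0$. The converse is clear.

Suppose that $G$ contains the closed ball of center $z$ and radius $t>0$. The affine function $q_n$ is nonnegative on this ball, so $t\|g_n+s_n\|\le q_n(z)$. Hence $\sum_n\|x_{n+1}-x_n\|<+\infty$, and the convergence is strong.

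If $f_1$ satisfies Condition 2.3, apply it to $p_n=T_{\gamma_n}x_n\rightharpoonup x$ and $v_n=(x_n-p_n)/\gamma_n-g_n\to0$. If $f_2$ satisfies it, apply it to $p_n=x_n$ and $v_n=g_n$. In both cases $\varliminf d_G(x_n)=0$. $\square$

**EXAMPLE 3.4.** Suppose that $\lambda_n+\gamma_n/(2\alpha)\le2$ for all $n$. Then all orbits of all instances with constant $\beta\ge\alpha$ are bounded.

*Proof.* Normalize the instance. By Lemma 2.2(ii),

$$2\gamma_n\langle d_n\mid g_n\rangle\le2\gamma_n\beta\|g_n\|^2+\frac{\gamma_n}{2\beta}\|d_n\|^2\le2\gamma_nq_n(0)+(2-\lambda_n)\|d_n\|^2.$$

By Lemma 2.2(i), $\|y_n\|=O(1+\|x_n\|)$. Lemma 2.2(iii) therefore yields a constant $C$ such that

$$1+\|x_{n+1}\|^2\le\big(1+C(\|a_n\|+\|b_n\|+\varepsilon_n)\big)\big(1+\|x_n\|^2\big).$$

Since the errors are summable, $(x_n)$ is bounded. $\square$

**REMARK 3.5.**

(i) If $\lambda_n\le1$ and $\sup_n\gamma_n<2\beta$, take $\alpha=\sup_n\gamma_n/2$ in Example 3.4. Theorem 3.3 then gives all of [6, Theorem 3.4]. Taking $\alpha$ close to $\beta$ likewise covers the range $\sup_n(\lambda_n+\gamma_n/(2\beta))<2$.

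(ii) The inequality $\beta>\alpha$ cannot be replaced by $\beta\ge\alpha$ in Theorem 3.3. For $\gamma_n\equiv2\alpha$ and $\lambda_n\equiv1$, Example 3.4 applies. Yet $f_1=0$ and $f_2=|\cdot|^2/(2\alpha)$ give the orbit $x_n=(-1)^n$.

(iii) The orbit built in Proposition 3.2 uses the tolerances $\varepsilon_n$. We do not know whether the equivalence holds for arbitrary parameters when only orbits with $\varepsilon_n\equiv0$ are considered. Theorem 4.4 gives an error-free counterpart under an additional hypothesis.

## 4. Long steps

In this section $\lambda_n\equiv1$, and we fix $\alpha>0$, $\rho=1+\sqrt2$, and $p=\log_2\rho\approx1.2716$.

**4.1. Fejér words.** A *word* is a finite sequence of strictly positive numbers.

**DEFINITION 4.1.** A word $(\gamma_0,\dots,\gamma_{N-1})$ is a *Fejér word* if, in every instance with constant $\alpha$,

$$(\forall x\in\mathcal H)(\forall z\in G)\quad\|T_{\gamma_{N-1}}\cdots T_{\gamma_0}x-z\|\le\|x-z\|.$$

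This inequality involves no errors and asserts no progress. We show that it implies a stronger inequality that accounts for both. As in performance estimation [17], we work with finite sets of data.

A *table* for the word consists of vectors $x_0,\dots,x_N$ and $(g_n,s_n)_{n<N}$ in a Hilbert space, and of real numbers $(\varphi_n,\psi_n)_{n<N}$, such that

$$x_{n+1}=x_n-\gamma_n(g_n+s_n).$$

Adjoin the triple $(0,0,0)$, with index $*$, to each of the families $(x_n,g_n,\varphi_n)_{n<N}$ and $(x_{n+1},s_n,\psi_n)_{n<N}$. Let $Q_{ij}$ be the $\alpha$-gaps of the first family and $R_{ij}$ the $0$-gaps of the second. The *defect* of the table is the least $\delta\ge0$ such that all these gaps are at least $-\delta$. The *sum* of two tables is formed by pairing their vectors in the product space and adding their numbers. Gaps are additive under this operation.

**LEMMA 4.2.** *For every Fejér word there exists $\kappa>0$ such that every table with defect $\delta$ satisfies*

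$$\|x_N\|^2\le\|x_0\|^2+\kappa\delta\tag{4.1}$$

*and*

$$\|x_N\|^2+2\sum_{n<N}\gamma_n(Q_{*n}+R_{*n})\le\|x_0\|^2+\kappa\delta.\tag{4.2}$$

*Proof.* If $\delta=0$, Lemma 2.1 gives an instance with constant $\alpha$ in which $0\in G$ and $x_{n+1}=T_{\gamma_n}x_n$. Thus (4.1) holds.

Next, choose $c>0$ with $c\max\{\alpha,\gamma_0,\dots,\gamma_{N-1}\}<1$. Consider the table generated on $\mathbb R$ from the point $1$ by the exact iteration with $f_1=f_2=c|\cdot|^2/2$. Its points are strictly positive and strictly decreasing. Each of its gaps is $c(1-c\alpha)/2$ or $c/2$ times the squared distance between the two points concerned. Hence its gaps with $i\ne j$ have a minimum $m>0$. Multiply its vectors by $\sqrt{\delta/m}$ and its numbers by $\delta/m$, and add it to a given table of defect $\delta$. The sum has defect $0$, which proves (4.1) with $\kappa=1/m$.

Finally, let $P$ be the sum $\sum_{n<N}\gamma_n(Q_{*n}+R_{*n})$. For $t>0$, consider the table on $\mathbb R$ defined by

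$$\hat x_0=t,\qquad\hat g_n=-Q_{*n}/t,\qquad\hat s_n=-R_{*n}/t,\qquad\hat\varphi_n=\hat\psi_n=0.$$

Then $\hat x_N=t+P/t$ and, as $t\to+\infty$, $\hat x_n=t+O(t^{-1})$. Consequently $\hat Q_{*n}=-Q_{*n}+O(t^{-2})$ and $\hat R_{*n}=-R_{*n}+O(t^{-2})$, and all its other gaps are $O(t^{-2})$. Its sum with the given table therefore has defect at most $\delta+O(t^{-2})$. By (4.1),

$$\|x_N\|^2+(t+P/t)^2\le\|x_0\|^2+t^2+\kappa\delta+O(t^{-2}).$$

Letting $t\to+\infty$ gives (4.2). $\square$

**4.2. Convergence results.**

**COROLLARY 4.3.** *Suppose that $(\gamma_n)_{n\in\mathbb N}$ is a concatenation, in any order, of words from a finite set of Fejér words. Then conditions (A)–(C) of Theorem 3.3 hold.*

*Proof.* Consider an orbit of a normalized instance with constant $\beta>\alpha$, and a word occupying the indices $k,\dots,k+N-1$. Let $E$ be the sum of $\|a_n\|+\|b_n\|+\varepsilon_n$ over these indices. Below, $C$ denotes constants independent of $k$.

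By Lemma 2.2(i), the vectors $x_n,y_n,s_n$ with these indices have norm at most $C(1+\|x_k\|)$. The vectors $x_n$, $g_n$, $s_n+b_n-a_n/\gamma_n$ and the numbers $f_2(x_n)$, $f_1(y_n)$ form a table. Its gaps $Q_{ij}$ are nonnegative by (2.1). Since $x_{n+1}=y_n+a_n$ and $s_n\in\partial_{\varepsilon_n}f_1(y_n)$, its gaps $R_{ij}$ are at least $-CE(1+\|x_k\|)$. Hence (4.1) gives

$$1+\|x_{k+N}\|^2\le(1+CE)(1+\|x_k\|^2).$$

The numbers $E$ are summable over the successive words, so (A) holds. $\square$

In the absence of errors, the steps need not be bounded.

**THEOREM 4.4.** *Suppose that $\inf_n\gamma_n>0$ and that $(\gamma_0,\dots,\gamma_{N-1})$ is a Fejér word for infinitely many $N$. In an instance with constant $\beta>\alpha$, fix $x_0\in\mathcal H$ and $z\in G$, and set $x_{n+1}=T_{\gamma_n}x_n$. Then the following hold.*

(i) $\sum_n\gamma_n\|\nabla f_2(x_n)-\nabla f_2(z)\|^2\le\|x_0-z\|^2/(\beta-\alpha)$.

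(ii) $\sum_n\|x_{n+1}-x_n\|^2/\gamma_n<+\infty$.

(iii) *The sequence $(x_n)$ converges weakly to a point $x\in G$ if and only if it is bounded. In this case $f_1(x_n)\to f_1(x)$ and $f_2(x_n)\to f_2(x)$.*

*In particular, weak convergence holds if $(\gamma_0,\dots,\gamma_{N-1})$ is a Fejér word for every $N$.*

*Proof.* Normalize the instance at $z$. For $y\in G$, set

$$r_n(y)=\langle x_n-y\mid g_n\rangle-f_2(x_n)+\langle x_{n+1}-y\mid s_n\rangle-f_1(x_{n+1}).$$

By (2.1), $r_n(y)\ge\beta\|g_n\|^2/2$. The vectors $x_n-y$, $g_n$, $s_n$ and the numbers $f_2(x_n)$, $f_1(x_{n+1})$ form tables of defect $0$. Applying (4.2) for infinitely many $N$, we obtain

$$\sum_n\gamma_n\big(2r_n(y)-\alpha\|g_n\|^2\big)\le\|x_0-y\|^2.\tag{4.3}$$

(i): This follows from (4.3) with $y=0$.

(ii): For $n\ge1$,

$$f_1(x_{n+1})-f_1(x_n)\le-\gamma_n\langle g_n+s_n\mid s_n\rangle\le\frac{\gamma_n}2\big(\|g_n\|^2-\|g_n+s_n\|^2\big).$$

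Sum these inequalities and use (i) and $f_1\ge0$.

(iii): Weakly convergent sequences are bounded. Conversely, suppose that $(x_n)$ is bounded. By (i) and (ii), $g_n\to0$ and $s_n\to0$. Thus $f_2(x_n)\le\langle x_n\mid g_n\rangle\to0$ and $f_1(x_{n+1})\le\langle x_{n+1}\mid s_n\rangle\to0$. Hence every weak sequential cluster point lies in $G$.

Let $y$ and $y'$ be two such points. Then

$$\langle x_n-x_{n+1}\mid y-y'\rangle=\gamma_nr_n(y')-\gamma_nr_n(y),$$

and the right-hand side is absolutely summable by (4.3) and (i). Therefore $(\langle x_n\mid y-y'\rangle)$ converges. It follows that $\langle y\mid y-y'\rangle=\langle y'\mid y-y'\rangle$, that is, $y=y'$. $\square$

**4.3. Examples of Fejér words.** Consider an instance with constant $\alpha$. Set $f=f_1+f_2$ and $\sigma(x)=\inf\{\|u\|\mid u\in\partial f(x)\}$.

**LEMMA 4.5.** *Let $\gamma>0$, $x\in\mathcal H$, $z=T_\gamma x$, and $y\in\operatorname{dom}f$.*

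(i) *If $\gamma\le\alpha$, then* $\ 2\gamma(f(z)-f(y))+\gamma^2\sigma(z)^2+\|z-y\|^2\le\|x-y\|^2$.

(ii) *If $\sigma(x)<+\infty$, then* $\ 2\gamma(f(x)-f(y))+\|z-y\|^2\le\|x-y\|^2+\gamma^2\sigma(x)^2$.

*Proof.* Set $v=(x-z)/\gamma$. Since $v-\nabla f_2(x)\in\partial f_1(z)$, the affine function

$$\ell=f_1(z)+f_2(x)+\langle z-x\mid\nabla f_2(x)\rangle+\langle\cdot-z\mid v\rangle$$

satisfies $\ell\le f$.

(i): Set $w=\nabla f_2(x)-\nabla f_2(z)$. Then $v-w\in\partial f(z)$, and (2.1) gives

$$f(z)-\ell(z)\le\gamma\langle v\mid w\rangle-\frac\alpha2\|w\|^2\le\frac\gamma2\big(\|v\|^2-\sigma(z)^2\big).$$

Combine this with $2\gamma(\ell(z)-\ell(y))=\|x-y\|^2-\|z-y\|^2-\gamma^2\|v\|^2$.

(ii): Let $u\in\partial f(x)$. Then $u-\nabla f_2(x)\in\partial f_1(x)$, so

$$f(x)-\ell(x)\le\gamma\langle v\mid u-v\rangle\le\frac\gamma2\big(\|u\|^2-\|v\|^2\big).$$

Combine this with $2\gamma(\ell(x)-\ell(y))=\|x-y\|^2-\|z-y\|^2+\gamma^2\|v\|^2$, and take the infimum over $u$. $\square$

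Let $\tau(w)$ be the sum of the letters of a word $w$. We define *admissible* words recursively.

- A single letter $\gamma\le\alpha$ is admissible.
- If $u$ and $v$ are admissible, then so is $(u,\mu,v)$, provided that $\mu\ge0$ and

$$\mu\big(\tau(u)+\mu+\tau(v)\big)\le\tau(u)\tau(v).\tag{4.4}$$

When $\mu=0$, the middle letter is omitted.

This construction adapts the joining rules devised for the gradient method in [2, 11, 20]. See also [19] for the relaxed proximal point algorithm. Inequality (4.5) below is of the kind familiar for the proximal point algorithm [12]. Bounds on objective values for Problem 1.1 with the silver steps of [2] were obtained in [5] by a different argument.

**PROPOSITION 4.6.** *Let $w$ be admissible, set $\tau=\tau(w)$, and let $z$ be the point reached from $x$ by exact steps along $w$. Then*

$$(\forall y\in\operatorname{dom}f)\quad2\tau(f(z)-f(y))+\tau^2\sigma(z)^2+\|z-y\|^2\le\|x-y\|^2.\tag{4.5}$$

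*Moreover, every initial segment of $w$ is a Fejér word, and so is $(w,\mu)$ for $0<\mu\le\tau$.*

*Proof.* We argue by induction. For one letter, (4.5) is Lemma 4.5(i). Let $w=(u,\mu,v)$, $A=\tau(u)$, and $B=\tau(v)$. By (4.4), $\mu<\min\{A,B\}$. Let $z_1$ be the point reached after $u$, and let $x_1=T_\mu z_1$, with $x_1=z_1$ if $\mu=0$. Write

$$\sigma_1=\sigma(z_1),\qquad\sigma_2=\sigma(z),\qquad\Delta=f(z_1)-f(z),\qquad d=\|z_1-z\|.$$

The induction hypothesis and Lemma 4.5(ii) give, for every $y\in\operatorname{dom}f$,

$$2A(f(z_1)-f(y))+A^2\sigma_1^2+\|z_1-y\|^2\le\|x-y\|^2,\tag{4.6}$$

$$2\mu(f(z_1)-f(y))+\|x_1-y\|^2\le\|z_1-y\|^2+\mu^2\sigma_1^2,\tag{4.7}$$

$$2B(f(z)-f(y))+B^2\sigma_2^2+\|z-y\|^2\le\|x_1-y\|^2.\tag{4.8}$$

Add (4.7) and (4.8), first with $y=z_1$ and then with $y=z$. This gives

$$B^2\sigma_2^2\le2B\Delta-d^2+\mu^2\sigma_1^2\quad\text{and}\quad B^2\sigma_2^2\le-2\mu\Delta+d^2+\mu^2\sigma_1^2.\tag{4.9}$$

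The average of these two inequalities is

$$B^2\sigma_2^2\le(B-\mu)\Delta+\mu^2\sigma_1^2.\tag{4.10}$$

We claim that $\sigma_2\le\sigma_1$. By convexity, $\Delta\le\sigma_1d$. If $d\le(B+\mu)\sigma_1$, the claim follows from (4.10). Otherwise $2B\sigma_1d-d^2\le(B^2-\mu^2)\sigma_1^2$, and it follows from the first inequality in (4.9).

Now multiply $\sigma_2^2\le\sigma_1^2$ by $AB-\mu\tau\ge0$, add twice (4.10), and divide by $B-\mu$. Since

$$2B^2+AB-\mu\tau=(\tau+B)(B-\mu)\quad\text{and}\quad2\mu^2+AB-\mu\tau=(A-\mu)(B-\mu),$$

the result is

$$(\tau+B)\sigma_2^2\le2\Delta+(A-\mu)\sigma_1^2.\tag{4.11}$$

On the other hand, the sum of (4.6)–(4.8) is

$$2\tau(f(z)-f(y))+(\tau-B)\big(2\Delta+(A-\mu)\sigma_1^2\big)+B^2\sigma_2^2+\|z-y\|^2\le\|x-y\|^2.$$

Inserting (4.11) proves (4.5).

For $y\in G$, (4.5) shows that every admissible word $w$ is a Fejér word. Together with Lemma 4.5(ii), it shows the same for $(w,\mu)$ when $\mu\le\tau(w)$. Concatenations of Fejér words are Fejér words, so the claim about initial segments follows by induction. $\square$

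**COROLLARY 4.7.** *Set $w_0=(\alpha)$ and $w_{k+1}=(w_k,\rho^{k-1}\alpha,w_k)$ for $k\in\mathbb N$.*

(i) *For each $k$, the periodic repetition of $w_k$ satisfies conditions (A)–(C) of Theorem 3.3. Its mean step is $\alpha\rho^k/(2^{k+1}-1)$, which tends to $+\infty$ with $k$.*

(ii) *Let $\nu(m)$ be the exponent of $2$ in the integer $m$, and set*

$$\gamma_n=\begin{cases}\alpha,&\text{if }n\text{ is even};\\ \rho^{\nu(n+1)-2}\alpha,&\text{if }n\text{ is odd}.\end{cases}\tag{4.12}$$

*In every instance with constant $\beta>\alpha$, the iteration $x_{n+1}=T_{\gamma_n}x_n$ converges weakly to a point in $G$. Moreover, $\gamma_n=\alpha\rho^{-2}(n+1)^p$ when $n+1\in\{2,4,8,\dots\}$.*

*Proof.* Since $\rho^2=2\rho+1$, we have $\tau(w_k)=\rho^k\alpha$, and (4.4) holds with equality at each stage. Thus $w_k$ is admissible, and its length is $2^{k+1}-1$. Item (i) follows from Proposition 4.6 and Corollary 4.3. Each $w_k$ is an initial segment of (4.12), so (ii) follows from Proposition 4.6 and Theorem 4.4. $\square$

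**EXAMPLE 4.8.** Repeat periodically $m\ge1$ steps $\alpha$ followed by one step $\mu$. If $\mu\le m\alpha$, conditions (A)–(C) hold by Proposition 4.6 and Corollary 4.3. If $\mu>(m+2)\alpha$, they fail. To see this, take $\beta=(\mu-m\alpha)/2$, $\mathcal H=\mathbb R$, $f_1=0$, and $f_2'(x)=\max\{-1,\min\{1,x/\beta\}\}$. Each period then exchanges the points $\pm(\beta+m\alpha)$.

**EXAMPLE 4.9.** Let $f_1=0$ and $\alpha=1$, and consider the silver steps $\gamma_n=1+\rho^{\nu(n+1)-1}$ of [2]. Then the exact iterates converge weakly to a point in $G$ whenever $\beta>1$.

*Proof.* Lemma 4.2 and Theorem 4.4 remain valid if only instances with $f_1=0$ are considered, both there and in Definition 4.1. The proofs are the same, with $s_n=0$ and $\psi_n=0$ in all tables, so that the gaps $R_{ij}$ vanish and can be ignored.

Let $u_k$ consist of the first $2^k-1$ steps. Then $u_{k+1}=(u_k,\mu,u_k)$ with $\mu=1+\rho^{k-1}$. Set $A=\tau(u_k)=\rho^k-1$. In a normalized instance with constant $1$, let $z$ be the point reached from $x$ along $u_k$, and set $g=\nabla f_2(z)$. It is known [21, Section 2] that

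$$2Af_2(z)+A(A+1)\|g\|^2+\|z\|^2\le\|x\|^2.$$

By (2.1), $2f_2(z)\ge\|g\|^2$ and $\|z-\mu g\|^2\le\|z\|^2+\mu(\mu-2)\|g\|^2$. Since $\mu\le A+2$, it follows that $\|z-\mu g\|\le\|x\|$. By induction, every initial segment is a Fejér word in the restricted sense, and Theorem 4.4 applies. $\square$

The conclusion of Example 4.9 fails for $\beta=1$, since $f_2=|\cdot|^2/2$ gives $|x_{2^k}|=|x_0|/\rho$. Compare [14].

**4.4. Maximal growth of the steps.** We use the following lower bound from the preprint of Jeong and Hong [13, Theorem 1.1]. There is an absolute constant $c>0$ with this property: for every $\beta>0$, $n\ge1$, and steps $\gamma_0,\dots,\gamma_{n-1}$, there exist a finite-dimensional instance with constant $\beta$ and $f_1=0$, a point $z\in G$, and a point $x_0\ne z$ whose exact iterates satisfy

$$f_2(x_n)-f_2(z)\ge\frac{c\,\|x_0-z\|^2}{\beta n^p}.\tag{4.13}$$

Only the next proposition depends on this result. It shows that the order of growth in (4.12) cannot be improved.

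**PROPOSITION 4.10.** *Suppose that, for some $\beta>0$, all exact orbits of all instances with constant $\beta$ and $f_1=0$ are bounded. Then $\gamma_n=O(n^p)$.*

*Proof.* We first show that there exists $K$ such that $\sup_n\|x_n\|\le K\|x_0\|$ for all exact orbits of all normalized finite-dimensional instances of this kind.

Suppose not. After rescalings of the form $\varphi\mapsto t^2\varphi(\cdot/t)$, there are such instances, with smooth functions $\varphi_i$, and orbits with $\|x_0^i\|=2^{-i}$ and $\sup_n\|x_n^i\|\ge i$. We have

$$0\le\varphi_i(x+h)-\varphi_i(x)-\langle h\mid\nabla\varphi_i(x)\rangle\le\|h\|^2/(2\beta).$$

Hence $(x^i)_i\mapsto\sum_i\varphi_i(x^i)$ is finite and convex on the Hilbert direct sum, is minimized at $0$, and has the $1/\beta$-Lipschitz gradient $(\nabla\varphi_i(x^i))_i$. Its orbit from $(x_0^i)_i$ is unbounded, a contradiction.

It follows that $\gamma_n\|g_n\|=\|x_{n+1}-x_n\|\le2K\|x_0\|$. Therefore $f_2(x_n)\le\langle x_n\mid g_n\rangle\le2K^2\|x_0\|^2/\gamma_n$. Comparison with (4.13) gives $\gamma_n\le2K^2\beta n^p/c$. $\square$

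## 5. Sparse regularization problems

**PROBLEM 5.1.** Let $L\ne0$ be a bounded linear operator from $\mathcal H$ to a real Hilbert space $\mathcal G$, and let $h\in\mathcal G$. Let $(e_k)_{k\in\mathbb N}$ be an orthonormal basis of $\mathcal H$, let $r\in[1,2]$, and let $(\omega_k)_{k\in\mathbb N}$ be real numbers with $\inf_k\omega_k>0$. The task is to minimize the sum of

$$f_1\colon x\mapsto\sum_k\omega_k|\langle x\mid e_k\rangle|^r\quad\text{and}\quad f_2\colon x\mapsto\frac12\|Lx-h\|^2.$$

This is an instance with constant $\beta=1/\|L\|^2$ [6, Section 5.4]. For $r=1$, the algorithm is iterative soft-thresholding.

**COROLLARY 5.2.** *Let $0<\alpha<1/\|L\|^2$. Then $(x_n)_{n\in\mathbb N}$ converges strongly to a solution to Problem 5.1 in each of the following cases.*

(i) *The parameters satisfy (1.1) and condition (A) of Theorem 3.3, and $(x_n)_{n\in\mathbb N}$ is an orbit.*

(ii) *The steps are given by (4.12), and $x_{n+1}=T_{\gamma_n}x_n$ for all $n$.*

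*Proof.* Set $p_n=y_n$ in case (i) and $p_n=x_n$ in case (ii). By Theorem 3.3, or by Corollary 4.7 and Theorem 4.4, we have $x_n-p_n\to0$, $p_n\rightharpoonup x\in G$, and $f_1(p_n)\to f_1(x)$. Thus the sequences $(\omega_k^{1/r}\langle p_n\mid e_k\rangle)_k$ converge coordinatewise, and their $\ell^r$ norms converge to the norm of the limit. By the Riesz–Scheffé lemma, they converge in $\ell^r$. Since $r\le2$ and $\inf_k\omega_k>0$, we conclude that $p_n\to x$. $\square$

**REMARK 5.3.** Strong convergence for Problem 5.1 was proved in [8] for $\|L\|<1$ and $\gamma_n\equiv1$, and in [6, Corollary 5.19] for $\sup_n\gamma_n<2/\|L\|^2$. Corollary 5.2 allows arbitrarily large mean steps in the presence of errors, and unbounded steps in their absence.

## REFERENCES

[1] Ya. I. Alber, R. S. Burachik, and A. N. Iusem, *A proximal point method for nonsmooth convex optimization problems in Banach spaces*, Abstr. Appl. Anal., 2 (1997), pp. 97–120.

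[2] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization*, Math. Program., 213 (2025), pp. 1105–1118.

[3] F. J. Aragón-Artacho and D. Torregrosa-Belén, *A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes*, arXiv:2108.01318, 2021.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[5] J. Bok and J. M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes*, in Proc. Conference on Learning Theory, 2025, pp. 421–453.

[6] P. L. Combettes and V. R. Wajs, *Signal recovery by proximal forward-backward splitting*, Multiscale Model. Simul., 4 (2005), pp. 1168–1200.

[7] P. L. Combettes and I. Yamada, *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl., 425 (2015), pp. 55–70.

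[8] I. Daubechies, M. Defrise, and C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[9] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim., 31 (2021), pp. 2199–2226.

[10] B. Grimmer, *Provably faster gradient descent via long steps*, SIAM J. Optim., 34 (2024), pp. 2588–2608.

[11] B. Grimmer, K. Shu, and A. L. Wang, *Composing optimized stepsize schedules for gradient descent*, Math. Oper. Res., to appear.

[12] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[13] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100, 2026.

[14] G. Kornowski and O. Shamir, *Open problem: Anytime convergence rate of gradient descent*, in Proc. Conference on Learning Theory, 2024.

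[15] P. D. Lax and R. D. Richtmyer, *Survey of the stability of linear finite difference equations*, Comm. Pure Appl. Math., 9 (1956), pp. 267–293.

[16] S. Salzo, *The variable metric forward-backward splitting algorithm under mild differentiability assumptions*, SIAM J. Optim., 27 (2017), pp. 2153–2181.

[17] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[18] S. Villa, S. Salzo, L. Baldassarre, and A. Verri, *Accelerated and inexact forward-backward algorithms*, SIAM J. Optim., 23 (2013), pp. 1607–1633.

[19] B. Wang, S. Ma, J. Yang, and D. Zhou, *Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum*, INFORMS J. Optim., 8 (2026), pp. 141–162.

[20] Z. Zhang and R. Jiang, *Accelerated gradient descent by concatenation of stepsize schedules*, SIAM J. Optim., to appear.

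[21] Z. Zhang, J. D. Lee, S. S. Du, and Y. Chen, *Anytime acceleration of gradient descent*, in Proc. Conference on Learning Theory, 2025, pp. 5991–6013; arXiv:2411.17668.
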